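# How Many Layers for K Frequencies? Scattering Depth Without Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lostanlen, Cohen-Hadria and Bello bounded the scattering depth of a periodic signal by the logarithm of its bandwidth. We obtain a bound that requires neither periodicity nor finite bandwidth. First, we show that such a bound must concern energy, because the number of components does not control exact vanishing. Secondly, we bound the effective depth of an almost periodic signal by the logarithm of the inverse density of its almost periods. In particular, $O(K\log(K/\varepsilon))$ layers absorb all but a fraction $\varepsilon$ of the energy of any sum of $K$ sinusoids, whatever their frequencies. Thirdly, we prove that the exponent of $K$ cannot be lowered, even at the price of an arbitrary power of $\log(1/\varepsilon)$.

## I. Introduction

The partials of a bell are not multiples of a common fundamental, and neither are those of a chord in equal temperament. When such a sound passes through the auditory filters, its partials beat against one another. The beats interfere in turn, and the resulting modulations can be arbitrarily slow.

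The scattering transform [1], [2] models this cascade by iterating a wavelet filterbank and a complex modulus. For Shannon wavelets and a squared modulus, Lostanlen, Cohen-Hadria and Bello [3] proved that a periodic signal confined to $M$ octaves above its fundamental leaves nothing beyond layer $M$ (see also [4]). Thus $N$ consecutive harmonics need about $\log_2N$ layers. In that example, $N$ measures both the bandwidth and the number of components.

This article separates the two quantities. We ask how many layers are needed for $K$ components whose frequencies are arbitrary, and we give upper and lower bounds with matching exponents in $K$. All proofs are in the appendices.

## II. Scattering of almost periodic signals

A *signal* is a countable sum $y(t)=\sum_\xi\hat y(\xi)e^{\mathrm i\xi t}$ over real frequencies, with finite time-averaged power $\|y\|^2=\sum_\xi|\hat y(\xi)|^2$. Signals form the Besicovitch space, the completion of the trigonometric polynomials in this norm. The modulus extends to it by continuity, and filters act on it as Fourier multipliers. Inputs are real. We write $\tau_ty=y(\cdot+t)$.

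Let $(\psi_\lambda)$ be a countable filterbank with $\hat\psi_\lambda(0)=0$. We assume that there are real numbers $\gamma_\lambda$ and $0<\kappa<1$ such that, for all $\xi>0$,

$$\frac12\sum_\lambda\sum_{\omega=\pm\xi}|\hat\psi_\lambda(\omega)|^2\le1,\qquad \frac12\sum_\lambda\sum_{\omega=\pm\xi}|\hat\psi_\lambda(\omega)|^2(\omega-\gamma_\lambda)^2\le\kappa\xi^2. \tag{1}$$

Let $\ell$ be the least integer with $\kappa^\ell\le1/4$. The complex Shannon filterbank is $\hat\psi_\lambda=\sqrt2\,\mathbf 1_{(\lambda,2\lambda]}$ with $\lambda\in2^{\mathbb Z}$. It satisfies (1) with $\gamma_\lambda=4\lambda/3$, $\kappa=1/9$ and $\ell=1$. The computation in [5, Section 6.2] gives (1) for a large class that includes Morlet wavelets.

For a path $p=(\lambda_1,\dots,\lambda_m)$ of length $|p|=m\ge0$, put

$$U_py=\big|\cdots|y*\psi_{\lambda_1}|*\cdots*\psi_{\lambda_m}\big|,\qquad E_m(y)=\sum_{|p|=m}\|U_py\|^2,$$

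and let $S_py$ be the time average of $U_py$. The first condition in (1) gives

$$\sum_{|p|=m}\|U_py-U_py'\|^2\le\|y-y'\|^2, \tag{2}$$

$$E_{m+1}(y)\le E_m(y)-\sum_{|p|=m}(S_py)^2. \tag{3}$$

For Shannon wavelets, (3) is an equality. The *effective depth* of $y$ at accuracy $\varepsilon\le1/2$ is the least $m$ with $E_m(y)\le\varepsilon\|y\|^2$.

## III. Beats that never die out

Our definition uses the ordinary modulus of [1], which [3] replaces by its square to simplify calculations. With the square, layers can vanish exactly. However, exact vanishing admits no bound in terms of the number of components.

**Proposition III.1.** *Consider the Shannon network with squared modulus. There is a sum of at most $39015$ sinusoids for which no layer vanishes. For every $m$, there is a periodic sum of at most $39015$ sinusoids for which layer $m$ does not vanish.*

We therefore measure depth by energy. We do so with the ordinary modulus, for which $E_m(y)/\|y\|^2$ does not depend on loudness.

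## IV. From bandwidth to recurrence

Call $t$ an *$\varepsilon$-period* of $y$ if $\|\tau_ty-y\|^2\le\varepsilon\|y\|^2$. Define

$$\rho_y(\varepsilon)=\limsup_{T\to\infty}\frac{|\{t\in[-T,T]:t\text{ is an }\varepsilon\text{-period}\}|}{2T},\qquad H_y(\varepsilon)=1+\log\frac1{\rho_y(\varepsilon)}.$$

**Theorem IV.1.** *Assume (1). Let $y$ be a real signal and let $\varepsilon>0$ satisfy $\rho_y(\varepsilon)>0$. Then*

$$E_m(y)\le256\,\varepsilon H_y(\varepsilon)\,\|y\|^2\qquad\text{for all } m\ge32\,\ell H_y(\varepsilon).$$

**Corollary IV.2.** *Let $f_1,\dots,f_r$ be any real numbers and let $N\ge1$. Suppose that every frequency of $y$ has the form $\sum_in_if_i$, with integers $n_i$ such that $\sum_i|n_i|\le N$. Then, for all $m$,*

$$E_m(y)\le2^{15}\,rN^2\exp\Big(-\frac m{32\,\ell r}\Big)\|y\|^2.$$

The corollary gives the following depths, with constants that depend only on $\ell$.

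| Input | Effective depth |
|---|---|
| One tone with $N$ harmonics | $O(\log(N/\varepsilon))$ |
| $r$ such tones, in any tuning | $O(r\log(rN/\varepsilon))$ |
| $K$ arbitrary sinusoids | $O(K\log(K/\varepsilon))$ |

The first line is the logarithmic law of [3], in its energy form. The other two involve no frequency ratio. By density and (2), the corollary also gives $E_m(y)\to0$ for every real signal.

The closest energy estimates are those of Waldspurger [5], of Wiatowski, Grohs and Bölcskei [6], and of Führ and Getter [7]. For wavelets, they give a depth that is logarithmic in the product of the bandwidth and the averaging scale $T$. That product is unbounded over sums of $K$ sinusoids. Our bounds hold uniformly in $T$, since discarding the wavelets below $1/T$ preserves (1).

Getter [8] proved energy decay for arbitrary Parseval filterbanks with a low-pass channel, using the fact that every layer inherits the almost periods of the input. We use this fact too. Transposed to our setting, his argument gives a depth of order $1/(\varepsilon\rho_y(\varepsilon))$, which is exponential in $H_y(\varepsilon)$.

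Our proof starts from the demodulation inequality of [1], [5], by which energy descends one octave every $\ell$ layers. The new point is that most octaves can be crossed without spending any layer. A special case of Chang's lemma [9], applied to the almost periods, identifies $O(H_y(\varepsilon))$ octaves outside of which every layer carries little energy.

## V. Beyond harmonic spectra: few components, many layers

The case of consecutive harmonics might suggest that the factor $K$ in the table can be replaced by $\log K$. It cannot.

**Theorem V.1.** *Consider the Shannon network and let $0<\delta<1$. For every sufficiently large $K$, there is a nonzero periodic sum $y$ of at most $K$ sinusoids such that*

$$E_m(y)\ge\exp(-K^\delta)\,\|y\|^2\qquad\text{for all } m\le K^{1-\delta}.$$

Taking $\delta$ small, we see that no depth bound $CK^\beta\log^q(1/\varepsilon)$ holds with $\beta<1$, whatever the constants $C$ and $q$.

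Slow decay was previously obtained from inputs of very low regularity [7] and from specially designed filters [8]. Here the filters are fixed and the input is a finite sum. Its frequencies are so widely separated that the network processes their phases one at a time. The first layers compute a tree of multiplexers, also known as address functions. The later layers must then explore this tree along a supercritical branching process.

The accuracy in Theorem V.1 tends to zero as $K$ grows. At fixed accuracy, we only know that the worst-case depth lies between constant multiples of $\log K$ and $K\log K$. The lower bound is proved in Appendix C.1.

## VI. Conclusion

The effective depth of a scattering network is controlled by how often its input nearly repeats itself. This principle extends the logarithmic law for Fourier series to chords and inharmonic sounds. For $K$ sinusoids it gives a depth that is nearly linear in $K$, and that exponent is optimal among bounds polylogarithmic in $1/\varepsilon$. The order of growth at fixed accuracy remains open.

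## Appendix A: proof of Proposition III.1

Let $\theta\in(0,1/8)$ solve $\theta^5=1-8\theta$. Let $\mathcal P$ be the set of sums $\sum_{i=0}^4n_i\theta^i$ whose integer coefficients are bounded in absolute value by $8,8,4,2,1$ respectively. It has at most $17\cdot17\cdot9\cdot5\cdot3=39015$ elements, all of absolute value less than $64/7$.

For an integer $|h|\le15$, an element of $h+\theta\mathcal P$ has coefficients $(h+n_4,\ n_0-8n_4,\ n_1,\ n_2,\ n_3)$. These are bounded by $16,16,8,4,2$, so $h+\theta\mathcal P\subset\mathcal P-\mathcal P$.

Take $y=\sum_{\xi\in48+\mathcal P}\cos\xi t$. Put $z_0=y*\psi_{32}$ and $z_{k+1}=|z_k|^2*\psi_{\lambda_k}$, where $\lambda_k$ is the power of two in $[4\theta^k,8\theta^k)$. This path has decreasing frequencies. All Fourier coefficients are nonnegative, so no cancellation occurs.

Suppose that the spectrum of $z_k$ contains a translate of $\theta^k\mathcal P$, as it does for $k=0$. Let $h\le12$ be an integer nearest to $3\lambda_k/(2\theta^k)$. The spectrum of $|z_k|^2$ contains $\theta^k(h+\theta\mathcal P)$. Since $1/2+8/7<2\le\lambda_k/(2\theta^k)$, this set lies in the open interval $(\lambda_k,2\lambda_k)$. By induction, no $z_k$ vanishes.

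Each frequency just exhibited arises from those of $y$ by finitely many subtractions, with every intermediate result strictly inside its passband. Up to any given depth, this persists when the frequencies of $y$ are replaced by sufficiently close rationals. The signal is then periodic. ∎

## Appendix B: proofs of Theorem IV.1 and Corollary IV.2

Normalize $\|y\|=1$, and write $\rho=\rho_y(\varepsilon)$ and $H=H_y(\varepsilon)$. Define

$$\mu_m(\xi)=\sum_{|p|=m}|\widehat{U_py}(\xi)|^2,\qquad Q_m(\Lambda)=\sum_\xi\mu_m(\xi)\frac{\xi^2}{\xi^2+\Lambda^2}.$$

The functions $\mu_m$ are even and are supported in a common countable subgroup $\Gamma\subset\mathbb R$.

**Step 1: descending one octave.** For $z=U_py*\psi_\lambda$ we have $\big|\tau_t|z|-|z|\big|\le|e^{-\mathrm i\gamma_\lambda t}\tau_tz-z|$. Taking squared norms and summing over $p$ and $\lambda$ gives

$$\sum_\xi\mu_{m+1}(\xi)(1-\cos\xi t)\le\sum_{\xi,\lambda}\mu_m(\xi)|\hat\psi_\lambda(\xi)|^2\big(1-\cos((\xi-\gamma_\lambda)t)\big).$$

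Integrate against $\frac\Lambda2e^{-\Lambda|t|}\,dt$, which turns $1-\cos\xi t$ into $\xi^2/(\xi^2+\Lambda^2)$. The function $x\mapsto x/(x+\Lambda^2)$ is increasing, concave and zero at the origin. Pairing $\xi$ with $-\xi$, Jensen's inequality and (1) give $Q_{m+1}(\Lambda)\le Q_m(\Lambda/\sqrt\kappa)$. Hence

$$Q_{m+\ell}(2^j)\le Q_m(2^{j+1})\qquad(j\in\mathbb Z). \tag{4}$$

**Step 2: few octaves resonate.** Choose $T_k\to\infty$ along which the density of $\varepsilon$-periods tends to $\rho$. Let $\mathbb E_k$ denote the average over the $\varepsilon$-periods in $[-T_k,T_k]$. After a diagonal extraction, $w(\xi)=\lim_k\mathbb E_k\cos\xi t$ exists for every $\xi\in\Gamma$.

Each $U_p$ commutes with translations. So (2) gives $2\sum_\xi\mu_m(\xi)(1-\cos\xi t)\le\varepsilon$ for every $\varepsilon$-period $t$. Averaging, we obtain

$$\sum_\xi\mu_m(\xi)(1-w(\xi))\le\varepsilon/2\qquad\text{for all }m. \tag{5}$$

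Let $J$ be the set of $j\in\mathbb Z$ such that $[2^j,2^{j+1})$ contains some $\xi\in\Gamma$ with $w(\xi)\ge1/2$. Take $n$ elements of $J$ of equal parity, with corresponding frequencies $\xi_1<\dots<\xi_n$. Each frequency exceeds the sum of the preceding ones, so the Riesz product $R(t)=\prod_i(1+\frac12\cos\xi_it)$ has time average $1$.

By concavity, $\log(1+x/2)\ge\frac12\log\frac34+\frac x2\log3$ on $[-1,1]$. Jensen's inequality then yields

$$1\ge\rho\,\liminf_k\exp(\mathbb E_k\log R)\ge\rho\,(27/16)^{n/4}\ge\rho\,e^{n/8}.$$

Thus $|J|\le16\log(1/\rho)$. Extend each maximal run $\{a,\dots,b\}$ of consecutive integers in $J$ to $\{2a-b,\dots,b\}$, and let $J^*$ be the union of the extended runs. Then $|J^*|\le2|J|$, so $|J^*|+1\le32H$.

**Step 3: the other octaves are nearly empty.** For $\xi\ne0$, the numbers

$$\Delta_j(\xi)=\frac{\xi^2}{\xi^2+4^j}-\frac{\xi^2}{\xi^2+4^{j+1}}$$

are nonnegative and sum to $1$ over $j\in\mathbb Z$. We claim that, for $\xi\in\Gamma$,

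$$\sum_{j\notin J^*}\Delta_j(\xi)\le16\,(1-w(\xi)). \tag{6}$$

We may assume that $2^i\le\xi<2^{i+1}$ for some $i$, and that $\eta=1-w(\xi)\le1/2$. The inequality $1-\cos2x\le4(1-\cos x)$ gives $1-w(2^k\xi)\le4^k\eta$ for $k\ge0$. Since $J$ is finite, $\eta>0$.

Let $k$ be the largest integer with $4^k\eta\le1/2$. Then $\{i,\dots,i+k\}\subset J$, so $\{i-k,\dots,i+k\}\subset J^*$. The sums of $\Delta_j(\xi)$ over $j>i+k$ and over $j<i-k$ telescope, and each is at most $4^{-k}<8\eta$. This proves (6). Together with (5), it gives

$$\sum_{j\notin J^*}\big(Q_m(2^j)-Q_m(2^{j+1})\big)\le8\varepsilon\qquad\text{for all }m, \tag{7}$$

where every term is nonnegative.

**Step 4: crossing all octaves.** Put $m(j)=\ell\,|\{i\in J^*:i\ge j\}|$ and $e_j=Q_{m(j)}(2^j)$. If $j\in J^*$, then $e_j\le e_{j+1}$ by (4). Otherwise, $e_j-e_{j+1}$ is the $j$th term of (7) at layer $m(j)$.

The function $m(j)$ takes $|J^*|+1$ values, and $e_j\to0$ as $j\to+\infty$. Therefore $e_j\le8\varepsilon(|J^*|+1)$ for all $j$. Letting $j\to-\infty$ and using (3), we find

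$$E_{\ell|J^*|+1}(y)\le\sum_{\xi\ne0}\mu_{\ell|J^*|}(\xi)\le256\,\varepsilon H.$$

Since $\ell|J^*|+1\le32\ell H$ and $E_m$ is nonincreasing, the theorem follows. ∎

**Proof of the corollary.** Let $0<\varepsilon\le1$. Let $\varphi$ be the $2\pi$-periodic function equal to $(1-N|x|/\sqrt\varepsilon)_+$ on $[-\pi,\pi]$. Its Fourier coefficients are nonnegative and summable, and its mean is $\sqrt\varepsilon/(2\pi N)$. So $\prod_i\varphi(f_it)$ has time average at least $(\sqrt\varepsilon/(2\pi N))^r$.

This product is at most $1$. Wherever it is nonzero, $|e^{\mathrm i\xi t}-1|\le\sqrt\varepsilon$ for all frequencies $\xi$ of $y$, so $t$ is an $\varepsilon$-period. Hence $H_y(\varepsilon)\le r\log(2\pi eN/\sqrt\varepsilon)$.

Set $x=m/(32\ell r)$ and $\varepsilon=(2\pi eN)^2e^{-2x}$. If $\varepsilon>1$, the asserted bound exceeds $\|y\|^2$ and is trivial. Otherwise $H_y(\varepsilon)\le rx$, and the theorem gives

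$$E_m(y)\le256\,r(2\pi eN)^2xe^{-2x}\le2^{15}rN^2e^{-x},$$

because $xe^{-x}\le1/e$. ∎

## Appendix C: proof of Theorem V.1

Below, $C$ denotes an absolute constant and $C_a$ a constant depending only on a parameter $a$. Both may change from line to line. The *terms* of a trigonometric polynomial are its complex exponentials.

### C.1. A network on the torus

Give $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ its probability measure, and regard its coordinates as ordered from fastest to slowest. For $1\le i\le n$ and $j\ge1$, let $\Pi_{ij}$ be the Fourier multiplier equal to $\sqrt2$ on

$$\{k\in\mathbb Z^n:\ k_1=\dots=k_{i-1}=0,\ \ 2^j<3k_i<2^{j+1}\}$$

and to $0$ elsewhere. In particular, $\Pi_{i1}$ averages out the variables faster than $x_i$ and selects the first harmonic in $x_i$.

Define $U_p$, $S_p$ and $E_m$ with these filters. For $k\ne0$, exactly one of $\pm k$ lies in a passband, and that passband is unique. So (2) holds, and (3) holds with equality.

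We return to the line by a classical transference device, used for instance in [10]. For $b\in\mathbb N$, write $F^b(t)=F(3\cdot2^{b(n-1)}t,\dots,3\cdot2^bt,3t)$.

**Lemma C.1.** *If $F$ is a real trigonometric polynomial, then $\|F^b\|=\|F\|$ for large $b$, and $\liminf_bE_m(F^b)\ge E_m(F)$.*

*Proof.* Associate $\lambda=2^{j+b(n-i)}$ with $\Pi_{ij}$. No number $3k_i$ is a power of two. Hence, for any trigonometric polynomial $G$ and large $b$, we have $\|G^b\|=\|G\|$ and $G^b*\psi_\lambda=(\Pi_{ij}G)^b$.

The operator $\Pi_{ij}$ is convolution with a finite measure. Uniform approximation therefore gives $\|G^b\|\to\|G\|$ and $\|G^b*\psi_\lambda-(\Pi_{ij}G)^b\|\to0$ for every continuous $G$. By induction along a path $p$, the associated Shannon path $p_b$ satisfies $\|U_{p_b}F^b-(U_pF)^b\|\to0$. Finitely many distinct paths have distinct associates for large $b$, and the lemma follows. ∎

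Define the generating function $\Phi_F(\zeta)=\sum_p(S_pF)^2\zeta^{|p|}$, where the empty path is included. By (3), $E_m(F)$ is at least the sum of the coefficients of $\Phi_F$ of degree $m$ or more. If $F_2\ge0$ and all variables of the real function $F_1$ are faster than those of $F_2$, then

$$\Phi_{F_1F_2}=\Phi_{F_1}\Phi_{F_2}. \tag{8}$$

Indeed, a filter in a variable of $F_2$ removes all dependence on the variables of $F_1$. So the only paths that contribute consist of a path $p_1$ for $F_1$ followed by a path $p_2$ for $F_2$. Such a path contributes $(S_{p_1}F_1)^2(S_{p_2}F_2)^2$.

For example, $F=\prod_{i\le r}(1+\cos x_i)$ has $3^r$ terms, and $\Phi_F/\|F\|^2=((2+\zeta)/3)^r$. Thus $E_{\lfloor r/4\rfloor}(F)/\|F\|^2\to1$. With Lemma C.1, this proves the logarithmic lower bound at fixed accuracy stated in Section V.

### C.2. A deep Boolean function

Fix an integer $a\ge4$. Let $G_0(x)=\mathbf 1[\cos x>0]$ and $\chi=2G_0-1$. To define $G_d$, take $2^a$ data variables $x_\alpha$, indexed by $\alpha\in\{0,1\}^a$. After them, place $a$ successive disjoint blocks of variables, each carrying a copy of $G_{d-1}$. The values of these copies form an address $\alpha$, and we set $G_d=G_0(x_\alpha)$.

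**Lemma C.2.** *We have $E_m(G_d)\ge2^{-d-3}$ for $m\le(a/2)^d/4$.*

*Proof.* On $\mathbb T^1$, the torus network applied to $\chi$ is the Shannon network applied to $\chi(3t)$. So $E_m(\chi)\to0$, as noted after Corollary IV.2, and $\Phi_\chi(1)=1$. Also $\Phi_\chi(0)=0$. Thus $\Phi_\chi$ is the generating function of a positive random integer.

Let $I_\alpha$ be the indicator of the address $\alpha$. It is a product of $a$ factors, each a copy of $G_{d-1}$ or of $1-G_{d-1}$, and

$$G_d=\tfrac12+\tfrac12\sum_\alpha\chi(x_\alpha)I_\alpha.$$

The summand indexed by $\alpha$ is annihilated by every filter except those in the variable $x_\alpha$. Moreover $\Phi_{1-G_d}=\Phi_{G_d}$, since the two functions have the same mean and opposite fluctuations. By (8),

$$2\Phi_{G_0}=\tfrac12+\tfrac12\Phi_\chi,\qquad 2\Phi_{G_d}=\tfrac12+\tfrac12\Phi_\chi\,(2\Phi_{G_{d-1}})^a.$$

Let $Z_0$ be a fair bit. Let $Z_d$ be $0$ with probability $1/2$, and a sum of $a$ independent copies of $Z_{d-1}$ otherwise. The law generated by $2\Phi_{G_d}$ stochastically dominates $Z_d$. Since $\mathbb EZ_d=(a/2)^d/2$ and $Z_d\le a^d$, we have $\Pr[Z_d\ge(a/2)^d/4]\ge2^{-d-2}$. ∎

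### C.3. Computing inside the network

Let $\mathbb Z_s\subset\mathbb T$ be the subgroup of order $s$. A *program* of length $D$ is a recursion

$$g_0=0,\qquad g_l=\sum_{u_l\in\mathbb Z_{s_l}}(A_l+B_l\,g_{l-1})_+\quad(1\le l\le D),$$

where $A_l$ and $B_l$ are real trigonometric polynomials in $(u_l,\dots,u_D,x)$. Its output $g_D$ is a function of $x\in\mathbb T^n$. Its *size* $\Sigma$ is the total number of terms in all the $A_l$ and $B_l$.

Let $\|\cdot\|_*$ be the sum of the supremum norm and the largest Lipschitz constant in a single coordinate. A *height* of the program is a number $R\ge2$ that bounds every $s_l$, $\|A_l\|_*$ and $\|B_l\|_*$.

**Lemma C.3.** *For every program there are a real trigonometric polynomial $F$, on a torus whose slowest coordinates are $x$, and a path $p$, such that*

$$\|U_pF-g_D\|\le1/R,\qquad\|F\|\le R^{C^D},$$

*and $F$ has at most $C^D(\Sigma+1)$ terms.*

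*Proof.* We first realize one instruction in two layers. Let $L(u,\omega)$, $A(\omega)$ and $B(\omega)$ be real continuous functions, where $\omega$ collects the slower variables. Put $g=\sum_{u\in\mathbb Z_s}L_+$, and let $q\ge2$ bound $s$, $\|L\|_*$, $|A|$ and $|B|$. With variables ordered as $z_1,z_2,u,z_3,\omega$, define

$$\begin{aligned}W&=q^{10}(2-\cos z_2-\cos su)-L,&V&=A-\pi sq^{10}B\cos z_2,\\ Y&=q^{28}W+V\cos z_3,&\tilde F&=q^{42}+2Y\cos z_1.\end{aligned} \tag{9}$$

Then $|V|\le4q^{12}$ and $|Y|\le6q^{38}$, so $\tilde F\ge0$. The layer that selects the first harmonic in $z_1$ maps $\tilde F$ to $\sqrt2|Y|$. The layer that selects the first harmonic in $z_3$ then gives $\big|2\,\mathbb E_{z_2,u,z_3}[|Y|\cos z_3]\big|$. We claim that, uniformly in $\omega$ and with an absolute implied constant,

$$2\,\mathbb E_{z_2,u,z_3}[|Y|\cos z_3]=A+Bg+O(1/q). \tag{10}$$

The partial average $2\,\mathbb E_{z_3}[|Y|\cos z_3]$ is always at most $|V|$ in absolute value. It equals $V\operatorname{sgn}W$ when $|W|>4q^{-16}$. For fixed $u$, this condition fails only if $\cos z_2$ lies in an interval of length $8q^{-26}$, which has probability $O(q^{-13})$. So the left side of (10) equals

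$$\mathbb E[V\operatorname{sgn}W]+O(1/q)=A-2\,\mathbb E[V\mathbf 1_{W<0}]+O(1/q).$$

Write $u=u_0+v/s$ with $u_0\in\mathbb Z_s$, take $v,z_2\in[-\pi,\pi]$, and put $\varrho^2=v^2+z_2^2$. The condition $W<0$ forces $\varrho^2\le5q^{-9}$. On that disc,

$$W=\tfrac12q^{10}\varrho^2-L(u_0,\omega)+O(q^{-3}),\qquad\cos z_2=1+O(q^{-9}).$$

For each $u_0$, comparison with concentric discs shows that $\{W<0\}$ has area $2\pi q^{-10}(L(u_0,\omega)_++O(q^{-3}))$ in the $(v,z_2)$ plane. Summing over $u_0$ and dividing by $4\pi^2s$, we get

$$\Pr[W<0]=\frac{g+O(q^{-2})}{2\pi sq^{10}}.$$

Since $g\le sq\le q^2$, it follows that $-2\,\mathbb E[V\mathbf 1_{W<0}]=Bg+O(1/q)$. This proves (10).

We now run through the program backwards. The norm $\|\cdot\|_*$ is submultiplicative and is not increased by taking positive parts. Induction gives $1+\|g_l\|_*\le R^{3l}$ and $\|A_l+B_lg_{l-1}\|_*\le R^{3D}$. Start from $F_D=g_D$ and $q_D=R^{C_0D}$, with $C_0\ge3$ a large absolute constant.

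Suppose that $F_l=A+Bg_l\ge0$, where $A$ and $B$ are trigonometric polynomials bounded by $q_l\ge q_D$. Apply (9) with $q=q_l$, $u=u_l$, $s=s_l$, $L=A_l+B_lg_{l-1}$ and three new variables $z_1,z_2,z_3$. The result has the form $F_{l-1}=A'+B'g_{l-1}\ge0$. The trigonometric polynomials $A'$ and $B'$ are bounded by $q_{l-1}=q_l^{43}$, and their numbers of terms satisfy

$$\#A'+\#B'\le8(\#A+\#B)+2(\#A_l+\#B_l)+11.$$

By (10), two layers map $F_{l-1}$ to $F_l+O(1/q_l)$. By (2), the total error is at most the sum of these errors, which is $O(1/q_D)\le1/R$. Since $g_0=0$, the function $F=F_0$ is a trigonometric polynomial, and the two recursions above give the stated bounds on its norm and its number of terms. ∎

### C.4. A small program for $G_d$

Let $s=a+2^a$. In the alphabet $\{1,\dots,s\}$, call $1,\dots,a$ address letters, and identify the other letters, called data letters, with $\{0,1\}^a$. For $c\in\{0,1\}^s$, let $\phi(c)$ be the entry of $c$ at the data letter $(c(1),\dots,c(a))$.

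The variables of $G_d$ are indexed by a set $\mathcal W$ of words. Each word consists either of $d$ address letters, or of fewer than $d$ address letters followed by one data letter. There are $n\le2^{a+1}a^d$ such words, and each $v\in\{1,\dots,s\}^d$ has exactly one prefix $w(v)\in\mathcal W$. We have $\phi(0,\dots,0)=0$ and $\phi(1,\dots,1)=1$. So $G_d$ is the value of the complete $s$-ary tree of depth $d$, with gates $\phi$, whose leaf $v$ holds $G_0(x_{w(v)})$.

For $1\le k\le d$, introduce three variables:

- an angle $t_k\in\mathbb Z_{2s+1}$;
- a letter $v_k$, encoded in $\mathbb Z_s$;
- a string $c_k\in\{0,1\}^s$, encoded in $\mathbb Z_{2^s}$.

Any real function of at most two of these variables is interpolated by a real trigonometric polynomial with at most $C_a$ terms, whose norm $\|\cdot\|_*$ is at most $C_a$ times the supremum of the function. Only the values on these finite groups affect the output. The program has three stages.

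*Reading a leaf ($d$ instructions).* Start from

$$h_0=\sum_{w\in\mathcal W}\cos x_w\prod_{k\le|w|}\cos(w_kt_k),$$

which has at most $2^{d+1}n$ terms, and set

$$h_k=\sum_{t_k}\frac{1+2\cos(v_kt_k)}{2s+1}\,h_{k-1}.$$

By orthogonality, step $k$ maps $1$ to $1$ and $\cos(w_kt_k)$ to $\mathbf 1[w_k=v_k]$. Hence $|h_k|\le n$ and $h_d=\cos x_{w(v)}$. To put these steps in program form, we add $n$ to each summand, which makes it nonnegative. The following instruction subtracts the resulting offset $(2s+1)n$. The polynomial $h_0$ is absorbed in $A_1$.

*Thresholding (two instructions, with $s_l=1$).* Apply $h\mapsto(1-(1-\Lambda h)_+)_+$ with $\Lambda=4^{s+d}n$. This gives $G_0(x_{w(v)})$ for all $v$, unless some $\cos x_w$ lies in $(0,1/\Lambda)$. That exceptional set has measure at most $n/\Lambda$.

*Evaluating the tree ($2d$ instructions).* For $k=d,\dots,1$, apply successively

$$h\mapsto\sum_{v_k}\big(c_k(v_k)+(1-2c_k(v_k))\,h\big)_+,\qquad h\mapsto\sum_{c_k}\big(\phi(c_k)-h\big)_+.$$

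On Boolean inputs, the first instruction computes the Hamming distance between $c_k$ and the values of the $s$ children. The second therefore returns the value of their parent.

The output always lies in $[0,2^s]$, and it equals $G_d$ off the exceptional set. Thus $\|g_D-G_d\|\le2^s\sqrt{n/\Lambda}=2^{-d}$. The program has length $D=3d+2$, size at most $C_a(2a)^d$, and a height $R$ with $2^d\le R\le C_a^d$.

### C.5. End of the proof

Let $d\ge7$ and $m=\lfloor(a/2)^d/4\rfloor$. Lemma C.3 provides $F$ and $p$ with $\|U_pF-G_d\|\le2^{1-d}$. By (2), $\sqrt{E_m}$ is $1$-Lipschitz. Lemma C.2 then gives

$$E_m(F)\ge E_{m+|p|}(F)\ge E_m(U_pF)\ge\big(2^{-(d+3)/2}-2^{1-d}\big)^2\ge4^{-d}.$$

Let $y$ be $F^b$ minus its mean, with $b$ large. This signal is periodic. Removing the mean does not change $E_m$ and does not increase the norm. By Lemmas C.1 and C.3, there is an absolute constant $C_1>1$ such that $y$ is a sum of at most $C_a(C_1a)^d$ sinusoids, and

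$$\frac{E_m(y)}{\|y\|^2}\ge\tfrac12\,4^{-d}R^{-2C^D}\ge\exp(-C_aC_1^d).$$

Given $\delta$, choose $a$ so large that

$$\frac{\log(a/2)}{\log(C_1a)}>1-\delta\qquad\text{and}\qquad\frac{\log C_1}{\log(C_1a)}<\delta.$$

Given $K$, take the largest $d$ with $C_a(C_1a)^d\le K$. For large $K$ we then have $m\ge K^{1-\delta}$ and $C_aC_1^d\le K^\delta$. Since $E_m(y)$ is nonincreasing in $m$, the theorem follows. ∎
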